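# Finite-sample bias of the moment estimators for Pearson's quadratic *q* subfamily of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment estimators of the parameters $\delta$ and $\gamma$ of Pearson's quadratic $q$ are shown to satisfy two deterministic leave-one-out inequalities. It follows that the first estimator is biased downwards and the second upwards, for every sample size and every continuous population with finite fourth moment, whether or not it belongs to the Pearson family. Both biases are monotone in the sample size. Distribution-free bounds for them are obtained, with asymptotically best possible constants, and both estimators are shown to be inadmissible. The first-order biases are calculated, and those for $\delta$ are compared with published simulations.

*Mathematics Subject Classification:* 62F10, 62G09, 60E15.

## 1 Introduction

Let $X$ be a random variable (r.v.) with mean $\mu$ and density $f$. It belongs to Pearson's quadratic $q$ subfamily, also called the integrated Pearson family (see [1, 2]), when

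$$\int_{-\infty}^x(\mu-t)f(t)\,dt=q(x)f(x),\qquad q(x)=\delta(x-\mu)^2+\beta(x-\mu)+\gamma .\tag{1.1}$$

Write $\mu_k$ for the central moments, $\sigma^2=\mu_2$ and $\varTheta=\mu_4\mu_2-\mu_3^2-\mu_2^3$. Afendras [1] deduced from a Stein-type identity that, if $\mu_4<\infty$,

$$\delta=\frac{2\mu_4\mu_2-3\mu_3^2-6\mu_2^3}{6\varTheta},\qquad \beta=\frac{\mu_3(1-2\delta)}{2\mu_2},\qquad \gamma=\mu_2(1-\delta).\tag{1.2}$$

Substituting the sample central moments $m_{k;n}$ (with divisor $n$), he obtained estimators $\widehat\delta_n,\widehat\beta_n,\widehat\gamma_n$, $n\ge3$. These are strongly consistent, and asymptotically normal when $\mathbb EX^8<\infty$.

**Remark 1.1.** We have $\varTheta>0$ for every distribution with finite fourth moment and at least three support points. For any such distribution we take (1.2) as the definition of $\delta,\beta,\gamma$. Throughout, a *continuous* r.v. is one without atoms.

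In simulations from nine normal, beta and gamma populations, [1, Section 5] noticed an apparent negative bias of $\widehat\delta_n$ and positive bias of $\widehat\gamma_n$. It is natural to ask which properties of the population are responsible for these signs. No fixed sign is possible for $\widehat\beta_n$, which changes sign under reflection. Nor is one possible for the sample kurtosis, which equals $3/2$ whenever $n=3$.

Related work on bias is mostly numerical or asymptotic. Simulation studies are given in [10] for the sample skewness, in [3] for the moment estimators of the four-parameter beta distribution, and in [5] for Stein-type estimators; see also [7]. For beta distributions with known support, Papadatos [8] constructed an unbiased estimator of $-\delta$. The standard distribution-free argument for the sign of a bias is convexity: the plug-in estimators of a convex functional form a reverse submartingale (see Manole and Ramdas [6, Theorem 4]). That argument does not apply here. The laws $N(-1,1)$ and $N(1,1)$ both have $(\delta,\gamma)=(0,1)$, whereas their equal mixture has $(\delta,\gamma)=(-1/9,20/9)$. Hence neither $-\delta$ nor $\gamma$ is convex.

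The aim of this paper is to show that the signs nevertheless do not depend on the population. For every continuous $X$ with $\mathbb EX^4<\infty$ and every $n\ge3$,

$$\mathbb E\widehat\delta_n<\delta-\frac{1-3\delta}{3(n-2)},\qquad \mathbb E\widehat\gamma_n>\gamma+\frac{\sigma^2}{6n}.$$

The reason is that Quenouille's [9] jackknife estimate of each bias has the same sign *for every data set* (Section 2). Section 3 derives the bounds, the monotonicity in $n$ and the inadmissibility of the estimators. Section 4 gives the first-order biases and shows that the constants cannot be improved. Section 5 contains a numerical comparison. The estimators of [1] for integer-valued data, which are undefined with positive probability, are not considered.

## 2 Leave-one-out Inequalities

Consider a distribution as in Remark 1.1, possibly an empirical one. Let $z$ be the standardized variable and let $\langle\cdot\rangle$ denote expectation under this distribution. Put

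$$s=\langle z^3\rangle,\quad D=s^2+4,\quad \ell=sz+2,\quad P=z^2-sz-1,\quad h=\langle P^2\rangle,\quad w=P^2/h .$$

Then $h=\varTheta/\mu_2^3>0$, and

$$\langle P\rangle=\langle zP\rangle=0,\qquad \langle z^2P\rangle=h,\qquad \langle w\rangle=1,\qquad \langle z^4\rangle=h+s^2+1,\tag{2.1}$$

$$\ell+P=z^2+1,\qquad \ell^2+4P=Dz^2 .\tag{2.2}$$

In terms of $R=D/h>0$, the formulae (1.2) give

$$R=2(1-3\delta),\qquad 6\gamma=\mu_2(4+R),\qquad R+1=\frac{\mu_2(\mu_4+3\mu_2^2)}{\varTheta}.\tag{2.3}$$

For independent $X,X',X''$ with this distribution we have the classical identities

$$\mu_4+3\mu_2^2=\tfrac12\mathbb E(X-X')^4,\qquad \varTheta=\tfrac16\mathbb E\big[(X-X')^2(X-X'')^2(X'-X'')^2\big].\tag{2.4}$$

The second is Heine's formula for the Gram determinant of $1,x,x^2$. Finally, define the polynomials

$$L=\frac{Dw-2\ell P-Dz^2}{h},\qquad G=\frac{w\,(hz^2+Dw-2\ell P)}{h}.$$

Note that $\langle L\rangle=0$, by (2.1).

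Now let $x_1,\dots,x_n$, $n\ge4$, be distinct numbers with standardized values $z_1,\dots,z_n$. We apply the above notation to their empirical distribution, writing $R_n=2(1-3\widehat\delta_n)$. A subscript $(i)$ indicates a statistic computed without $x_i$. Put

$$\varepsilon=\frac1{n-1},\qquad \rho=1-\varepsilon(z^2+w),\qquad S_n^2=(1+\varepsilon)m_{2;n}.$$

The first lemma uses the rank-one determinant update familiar from regression diagnostics (cf. [4]).

**Lemma 2.1.** *With all polynomials evaluated at $z=z_i$, we have $0<\rho\le1$ and*

$$m_{2;(i)}=S_n^2\,(1-\varepsilon z^2),\qquad R_{(i)}=R_n+\varepsilon L+\varepsilon^2G/\rho .$$

**Proof.** By affine invariance we may assume that $x_j=z_j$ for all $j$. The reduced empirical measure is $1+\varepsilon$ times the full one, minus $\varepsilon$ times the unit mass at $z$.

The functions $1,z,P/\sqrt h$ are orthonormal for the full measure. Their Gram matrix for the reduced measure is therefore $(1+\varepsilon)I-\varepsilon vv^{\rm t}$, where $v=(1,z,P/\sqrt h)^{\rm t}$. Its leading minors of orders two and three give

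$$m_{2;(i)}=(1+\varepsilon)(1-\varepsilon z^2),\qquad \widehat\varTheta_{(i)}=h(1+\varepsilon)^2\rho .$$

Since at least three distinct values remain, $\rho>0$.

Let $U=\langle z^4\rangle+3=h+D$ and

$$V=z^4+6z^2-4sz-3=P^2+2\ell P+Dz^2=Uw-hL .$$

Then $n^{-1}\sum_j(z_j-z)^4=U+V$, and (2.4) yields

$$m_{4;(i)}+3m_{2;(i)}^2=(1+\varepsilon)^2U-\varepsilon(1+\varepsilon)(U+V)=(1+\varepsilon)(U-\varepsilon V).$$

Using (2.3) and $1-\varepsilon z^2=\rho+\varepsilon w$, we get

$$h(R_{(i)}+1)=\frac{(\rho+\varepsilon w)(U-\varepsilon V)}{\rho}=U+\varepsilon(Uw-V)+\varepsilon^2\,\frac{w\,[U(z^2+w)-V]}{\rho}.$$

Here $U=h(R_n+1)$, $Uw-V=hL$ and $w[U(z^2+w)-V]=hG$. $\square$

Define

$$K=\langle G\rangle-\langle z^2L\rangle-4-R .$$

Averaging over $i$ in Lemma 2.1, and using $\langle L\rangle=0$, we obtain

$$\frac1n\sum_{i=1}^nR_{(i)}=R_n+\varepsilon^2\langle G/\rho\rangle .\tag{2.5}$$

Similarly, the average of $6\widehat\gamma_{(i)}=m_{2;(i)}(4+R_{(i)})$ equals

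$$S_n^2\big[(1-\varepsilon)(4+R_n)-\varepsilon^2\langle z^2L\rangle+\varepsilon^2\langle G\rangle+\varepsilon^3\langle wG/\rho\rangle\big].$$

Since $(1+\varepsilon)(1-\varepsilon+\varepsilon^2)=1+\varepsilon^3$, this means that

$$\frac1n\sum_{i=1}^n\widehat\gamma_{(i)}=(1+\varepsilon^3)\widehat\gamma_n+\frac{\varepsilon^2S_n^2}{6}\big(K+\varepsilon\langle wG/\rho\rangle\big).\tag{2.6}$$

The next two lemmas determine the signs of the remainders in (2.5) and (2.6).

**Lemma 2.2.** *Let $c=2h/(h+D)$ and $\zeta=w-(\ell-c)P/D$. Then $\langle\zeta\rangle=1$ and $G\ge R\zeta^2$ on the whole real line, with strict inequality wherever $P\neq0$.*

**Proof.** The first assertion follows from (2.1). Since $0<c<2$, the second follows from the identity

$$DhG=D^2\zeta^2+cP^2(2z^2+2-c).$$

To check it, note that $DhG=Dz^2P^2+D^2w^2-2D\ell Pw$. Thus the right side minus the left side is

$$P^2\Big[\frac{2cDP}{h}+(\ell^2-Dz^2)+2c(z^2+1-\ell)\Big].$$

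By (2.2), this equals $P^3\,[2cD/h-4+2c]=0$. $\square$

**Lemma 2.3.** *$K\ge1$ for every distribution with finite eighth moment and at least three support points.*

**Proof.** Put $a=\langle zw\rangle$ and $b=\langle Pw\rangle$. From $z^2=P+sz+1$ and (2.1),

$$\langle z^2w\rangle=b+sa+1\ge0,\qquad \langle z^2\ell P\rangle=h(sa+2+s^2).\tag{2.7}$$

Let $N=D\langle w^2\rangle-2\langle\ell Pw\rangle-D(b+sa+1)$. Substitution in the definition of $K$ gives

$$hK=N+Ds^2+h(b+3sa+3s^2+5).$$

We complete a square with the cubic $r=1+sz/2+(1/2+\ell/D)P$. By (2.2),

$$D(1/2+\ell/D)^2=D/4+\ell+z^2-4P/D,$$

and therefore

$$\begin{aligned}
2D\langle wr\rangle&=D(b+sa+2)+2\langle\ell Pw\rangle,\\
D\langle r^2\rangle&=D+\tfrac14Ds^2+h\big(b+2sa+\tfrac54s^2+4-4b/D\big).
\end{aligned}$$

With $e=w-r$, it follows that

$$h(K-1)=D\langle e^2\rangle+\tfrac34Ds^2+h\big(sa+\tfrac74s^2+4b/D\big).\tag{2.8}$$

Bessel's inequality gives $\langle e^2\rangle\ge\langle ez\rangle^2+\langle eP\rangle^2/h$, where

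$$\langle ez\rangle=a-\frac s2-\frac{sh}{D},\qquad \langle eP\rangle=b-h\Big(\frac12+\frac{sa+2}{D}\Big).$$

If $sa<0$, then $|\langle ez\rangle|\ge|a|+|s|h/D$, so that $D\langle ez\rangle^2\ge4h|sa|$. In all cases, therefore, $D\langle ez\rangle^2+h\,sa\ge h\max(sa,0)$. Now (2.8) yields

$$K-1\ge\frac{D\langle eP\rangle^2}{h^2}+\max(sa,0)+\frac{4b}{D}.$$

This proves the lemma when $b\ge0$.

If $b<0$, then $sa+1>0$ by (2.7). Hence $|\langle eP\rangle|\ge h/2$, and the first term is at least $D/4\ge1$. Also $4b/D\ge b$, so the other two terms add up to at least $sa+b\ge-1$, again by (2.7). $\square$

**Theorem 2.1.** *For any $n\ge4$ distinct real numbers:*

*(a)*
$$\frac1n\sum_{i=1}^n\big(1-3\widehat\delta_{(i)}\big)>\frac{(n-2)^2}{(n-1)(n-3)}\,\big(1-3\widehat\delta_n\big),$$
*and the constant is best possible for each $n$;*

*(b)*
$$\frac1n\sum_{i=1}^n\widehat\gamma_{(i)}>\Big(1+\frac1{(n-1)^3}\Big)\widehat\gamma_n+\frac{S_n^2}{6(n-1)^2}.$$

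**Proof.** (a) By Lemma 2.2 and the Cauchy–Schwarz inequality,

$$\langle G/\rho\rangle>R_n\langle\zeta^2/\rho\rangle\ge R_n\frac{\langle\zeta\rangle^2}{\langle\rho\rangle}=\frac{R_n}{1-2\varepsilon}.$$

The inequality follows from (2.5), because $1+\varepsilon^2/(1-2\varepsilon)=(n-2)^2/[(n-1)(n-3)]$.

For sharpness, write $n=n_0+n_1$ with $n_0$ even and $n_1\in\{1,2\}$. For $j=0,1$, let group $j$ consist of $n_j$ points $x_i=j+\eta y_i$, where the $y_i$ within each group are distinct and sum to zero. Put $Q=\sum_iy_i^2$. By (2.3) and (2.4),

$$\eta^2R_n\to\frac{n_0n_1}{nQ},\qquad\text{as }\eta\to0 .$$

If $x_i$ belongs to a group of size $n_j\ge2$, the same formula applied to the reduced sample gives

$$\frac{R_{(i)}}{R_n}\to\frac{n}{n-1}\cdot\frac{n_j-1}{n_j}\cdot\frac{Q}{Q-n_jy_i^2/(n_j-1)} .$$

If $x_i$ is alone in its group, then $R_{(i)}$ does not depend on $\eta$, and the ratio tends to zero.

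Now, in each group of even size, let half of the $y_i$ tend to each of $\pm\sqrt{(n_j-1)/n_j}$. Then $Q\to n-2$, and the average of the limiting ratios tends to $(n-2)^2/[(n-1)(n-3)]$.

(b) This follows from (2.6), since $K\ge1$ and $\langle wG/\rho\rangle>0$. $\square$

## 3 Finite-sample Bias

From now on $X_1,X_2,\dots$ are independent copies of a continuous r.v. $X$, so they are almost surely (a.s.) distinct. Since $\widehat\delta_n<1/3$ and $\widehat\gamma_n>0$, both expectations exist, possibly as infinite values. Conditions for their finiteness are given in Lemma 4.1. We pass from leave-one-out inequalities to expectations by exchangeability, as is done for convex functionals in [6].

**Theorem 3.1.** *Let $X$ be a continuous r.v. with $\mathbb EX^4<\infty$, and let $n\ge3$.*

*(a) The sequence $\frac{n-2}{n-1}\mathbb E(1-3\widehat\delta_n)$ decreases, and hence $\mathbb E\widehat\delta_n$ increases. Moreover,*

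$$\mathbb E\widehat\delta_n<\delta-\frac{1-3\delta}{3(n-2)}<\delta.\tag{3.1}$$

*(b) The sequence $\mathbb E\widehat\gamma_n$ decreases, and*

$$\mathbb E\widehat\gamma_n>\gamma+\frac{\sigma^2}{6n}+\frac{\gamma}{2n^2}.\tag{3.2}$$

*In both parts the monotonicity is strict from the first finite term onwards.*

**Proof.** (a) Let $c_k=(k-2)/(k-1)$. Deleting one observation from a random sample of size $k+1$ leaves a random sample of size $k$. Taking expectations in Theorem 2.1(a), we get

$$c_k\,\mathbb ER_k\ge c_{k+1}\,\mathbb ER_{k+1},\qquad k\ge3,$$

with strict inequality if the left side is finite. Since $R_k\to R$ a.s., Fatou's lemma shows that the limit of this sequence is at least $R$. Hence $c_n\mathbb ER_n>R$, which is (3.1).

(b) Since $\mathbb ES_{k+1}^2=\sigma^2$, Theorem 2.1(b) gives

$$\mathbb E\widehat\gamma_k\ge(1+k^{-3})\,\mathbb E\widehat\gamma_{k+1}+\frac{\sigma^2}{6k^2},\qquad k\ge3 .$$

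So the sequence decreases and, by Fatou's lemma, all its terms are at least $\gamma$. Iterating,

$$\mathbb E\widehat\gamma_n\ge\gamma+\sum_{k\ge n}\Big(\frac{\sigma^2}{6k^2}+\frac{\gamma}{k^3}\Big),$$

and comparison with an integral gives (3.2). $\square$

**Remark 3.1.** Within the family (1.1), the signs hold without any further moment assumption. The fourth moment is infinite exactly when $\delta\ge1/3$, and the variance exactly when $\delta\ge1$ (see [2, Corollary 2.2]). If $\delta\ge1/3$, then $\widehat\delta_n<\delta$ a.s. If $1/3\le\delta<1$, we still have $\gamma=\sigma^2(1-\delta)\le2\sigma^2/3$, while $\widehat\gamma_n>2m_{2;n}/3$. Thus $\liminf\mathbb E\widehat\gamma_n\ge\gamma$ and the proof of (3.2) applies. If $\delta\ge1$, then $\mathbb E\widehat\gamma_n=\infty$.

The bounds allow part of the bias to be removed with no risk of overcorrection. Let

$$\widetilde\delta_n=\widehat\delta_n+\frac{1-3\widehat\delta_n}{3(n-1)},\qquad \widetilde\gamma_n=\frac{2n^2}{2n^2+1}\,\widehat\gamma_n ,$$

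and write $MSE$ for the mean square error.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

$$MSE(\widetilde\delta_n)<\Big(\frac{n-2}{n-1}\Big)^2MSE(\widehat\delta_n),\qquad MSE(\widetilde\gamma_n)<\Big(\frac{2n^2}{2n^2+1}\Big)^2MSE(\widehat\gamma_n),$$

*each inequality holding whenever its right side is finite. Thus each of $\widehat\delta_n,\widehat\gamma_n$ is inadmissible under squared error loss in every family of such populations on which its risk is not identically infinite.*

**Proof.** Suppose that $T$ estimates $\theta>0$, has finite variance, and satisfies $c\,\mathbb ET\ge\theta$ for some $0<c<1$. Then

$$\operatorname{Var}(cT)=c^2\operatorname{Var}T,\qquad 0\le c\,\mathbb ET-\theta<c\,(\mathbb ET-\theta).$$

Hence $MSE(cT)<c^2MSE(T)$. By Theorem 3.1, this applies to $T=1-3\widehat\delta_n$ with $c=c_n$, in which case $cT=1-3\widetilde\delta_n$. It also applies to $T=\widehat\gamma_n$ with $c=2n^2/(2n^2+1)$. $\square$

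## 4 Asymptotic Bias

The estimators are unbounded near samples with only two distinct values, so the delta-method alone does not determine their means. We assume that, for some $C,\alpha>0$,

$$\Pr(|X-x|\le t)\le Ct^\alpha\qquad\text{for all }x\in\mathbb R,\ t>0.\tag{4.1}$$

This holds with $\alpha=1$ for any bounded density. It also holds, for some $\alpha$, for every density satisfying (1.1), since these are bounded apart from integrable power singularities at the endpoints (see [2, Table 2.1]). Let

$$W_n=\min_{u,v\in\mathbb R}\frac1n\sum_{k=1}^n\min\{(X_k-u)^2,(X_k-v)^2\}.$$

**Lemma 4.1.** *Assume (4.1).*

*(a) $R_n\le12m_{2;n}/W_n$ and $\widehat\gamma_n\le8m_{2;n}^2/W_n$.*

*(b) Let $0<2p<\alpha(n-2)$. Then $\mathbb EW_n^{-p}<\infty$. Also, $\mathbb E|\widehat\delta_n|^p<\infty$ if $\mathbb E|X|^{2p}<\infty$, and $\mathbb E\widehat\gamma_n^{\,p}<\infty$ if $\mathbb E|X|^{4p}<\infty$.*

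*(c) There is $\kappa>0$ such that $\Pr(W_n<\kappa)\le3e^{-\kappa n}$ for all $n$.*

**Proof.** (a) The larger of $(X_k-X_i)^2$ and $(X_k-X_j)^2$ is at least $(X_i-X_j)^2/4$. Hence (2.4), applied to the empirical distribution, gives

$$\widehat\varTheta_n\ge W_n(m_{4;n}+3m_{2;n}^2)/12 .$$

By (2.3), $R_n+1\le12m_{2;n}/W_n$ and $6\widehat\gamma_n\le4m_{2;n}(R_n+1)$.

(b) For $i\ne j$ let $M_{ij}=\max_k\min\{|X_k-X_i|,|X_k-X_j|\}$. By (4.1),

$$\Pr(M_{ij}\le t\mid X_i,X_j)\le(2Ct^\alpha)^{n-2},$$

so $\mathbb E(M_{ij}^{-2p}\mid X_i,X_j)$ is bounded by a constant.

Every observation lies within $\sqrt{nW_n}$ of one of two optimal centres $u,v$. Thus $M_{ij}^2\le4nW_n$ for some $i\ne j$, and the first assertion follows. Moreover, $m_{2;n}\le2(X_i-X_j)^2+2M_{ij}^2$. By (a), there is a constant $C_n$ such that

$$R_n\le C_n\sum_{i\ne j}\Big(1+\frac{(X_i-X_j)^2}{M_{ij}^2}\Big),\qquad \widehat\gamma_n\le C_n\sum_{i\ne j}\Big(M_{ij}^2+\frac{(X_i-X_j)^4}{M_{ij}^2}\Big).$$

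The other assertions follow by conditioning on $X_i,X_j$.

(c) Choose three intervals of positive probability whose mutual distances exceed some $2d>0$. For any $u,v$, one of the intervals is at distance at least $d$ from both. Hence $W_n$ is at least $d^2$ times the smallest of the three empirical frequencies, and Hoeffding's inequality applies. $\square$

In particular, for a bounded density with finite fourth moment, both expectations in Theorem 3.1 are finite for $n\ge5$, and $MSE(\widehat\delta_n)$ is finite for $n\ge7$.

In what follows $\langle G\rangle$ and $K$ refer to the population. Their sample versions are denoted by $\langle G\rangle_n$ and $K_n$.

**Theorem 4.1.** *Let $X$ be a continuous r.v. with $\mathbb EX^4<\infty$.*

*(a) If $\mathbb EX^8<\infty$ and (4.1) holds, then, as $n\to\infty$,*

$$n(\delta-\mathbb E\widehat\delta_n)\to b_\delta=\frac{\langle G\rangle}{6},\qquad n(\mathbb E\widehat\gamma_n-\gamma)\to b_\gamma=\frac{\sigma^2K}{6}.$$

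*(b) If $\mathbb EX^8=\infty$, both sequences tend to $+\infty$.*

**Proof.** (a) Let $\boldsymbol Y_i=(X_i,X_i^2,X_i^3,X_i^4)^{\rm t}$, with mean $\boldsymbol\vartheta$ and covariance matrix $\Sigma$. Let $T_n$ be either $R_n$ or $\widehat\gamma_n$. Then $T_n=\phi(\overline{\boldsymbol Y}_n)$, where $\phi$ is smooth on a closed ball centred at $\boldsymbol\vartheta$. Let $H$ be its Hessian at $\boldsymbol\vartheta$, and let $A_n$ be the event that $\overline{\boldsymbol Y}_n$ lies outside the ball.

The sequence $n\|\overline{\boldsymbol Y}_n-\boldsymbol\vartheta\|^2$ is uniformly integrable, because it converges in distribution and has the same mean as its limit. On $A_n$, the variable $B_n=1+\|\overline{\boldsymbol Y}_n\|$ is at most a constant multiple of $\|\overline{\boldsymbol Y}_n-\boldsymbol\vartheta\|^2$. Hence $\mathbb E(B_n;A_n)=o(1/n)$.

Lemma 4.1(a) gives $0\le T_n\le12B_n/W_n$. By Hölder's inequality,

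$$\mathbb E(T_n;A_n)\le\frac{12}{\kappa}\mathbb E(B_n;A_n)+12\big(\mathbb EB_n^2\big)^{1/2}\big(\mathbb EW_n^{-4}\big)^{1/4}\Pr(W_n<\kappa)^{1/4}.$$

Here $\mathbb EB_n^2$ is bounded. Since $nW_n$ is non-decreasing in $n$, Lemma 4.1(b) shows that $\mathbb EW_n^{-4}=O(n^4)$. Thus $\mathbb E(T_n;A_n)=o(1/n)$, by Lemma 4.1(c). Taylor's formula on the complement of $A_n$, together with the uniform integrability above, now gives

$$n\big(\mathbb ET_n-\phi(\boldsymbol\vartheta)\big)\to\tfrac12\operatorname{tr}(H\Sigma).$$

To identify the limit, observe that $\overline{\boldsymbol Y}_{(i)}-\overline{\boldsymbol Y}_n=-\varepsilon(\boldsymbol Y_i-\overline{\boldsymbol Y}_n)$. These differences sum to zero and tend to zero a.s., uniformly in $i\le n$. So Taylor's formula also gives

$$\varepsilon^{-2}\Big(\frac1n\sum_{i=1}^nT_{(i)}-T_n\Big)\to\tfrac12\operatorname{tr}(H\Sigma)\quad\text{a.s.}$$

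On the other hand, $\max_i\varepsilon\big(z_i^2+w(z_i)\big)\to0$ a.s. By (2.5), (2.6) and the strong law, the left side tends to $\langle G\rangle$ when $T_n=R_n$, and to $\sigma^2K/6$ when $T_n=\widehat\gamma_n$.

(b) Both $\langle G\rangle_n$ and $K_n$ are sample averages of polynomials of degree eight in $X_i$. The coefficients converge a.s., and the leading one has a positive limit. Hence both averages tend to infinity a.s. They are non-negative, so their expectations tend to infinity by Fatou's lemma. Iterating (2.5) and (2.6), as in the proof of Theorem 3.1, we obtain

$$\mathbb ER_n\ge R+\sum_{k\ge n}\frac{\mathbb E\langle G\rangle_{k+1}}{k^2},\qquad \mathbb E\widehat\gamma_n\ge\gamma+\sum_{k\ge n}\frac{\mathbb E(S_{k+1}^2K_{k+1})}{6k^2}.$$

Since $S_k^2\to\sigma^2>0$ a.s., Fatou's lemma also gives $\mathbb E(S_k^2K_k)\to\infty$, and the assertion follows. $\square$

Thus, for the members of (1.1) with $\delta<1/3$, the biases are of order $1/n$ if and only if $\delta<1/7$.

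**Corollary 4.1.** *Over all bounded densities with bounded support,*

$$\inf\frac{b_\delta}{1-3\delta}=\frac13,\qquad \inf\frac{b_\gamma}{\sigma^2}=\frac16 .$$

*Hence the constants $1/3$ in (3.1) and $1/6$ in (3.2) cannot be increased, even for large $n$ only.*

**Proof.** The lower bounds follow from Theorems 3.1 and 4.1.

Given $h>0$, the equation $t^2=h(1+t)$ has one root in $(-1,0)$ and one positive root. Let $T$ take these two values with $\mathbb ET=0$, so that $\mathbb ET^2=h$. Let $z=\pm\sqrt{1+T}$, with an independent symmetric sign.

Then $s=0$, $P=T$ and $w=z^2=1+P$. In the notation of Lemma 2.3, $b=h$ and $e=0$, so (2.8) gives $K=1+h$. Also $R=4/h$ and $h\langle G\rangle=4+h+h^2$. Thus $K\to1$ and $\langle G\rangle/R\to1$ as $h\to0$.

Adding to $z$ an independent uniform variable on a short interval about zero produces a bounded density with bounded support. It changes the first eight moments, and hence $K$ and $\langle G\rangle/R$, by an arbitrarily small amount. $\square$

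## 5 Numerical Results

Under (1.1), the moments needed for $b_\delta$ and $b_\gamma$ follow from the recurrence

$$\mu_{k+2}=(k+1)(\delta\mu_{k+2}+\beta\mu_{k+1}+\gamma\mu_k)$$

(see [2, Lemma 2.2]). For the normal distribution one finds $\langle G\rangle=27$ and $K=21$, so that

$$\mathbb E\widehat\delta_n=-\frac{9}{2n}+o(n^{-1}),\qquad \mathbb E\widehat\gamma_n=\sigma^2\Big(1+\frac7{2n}\Big)+o(n^{-1}).$$

For $n=500$ and $\sigma^2=1$ these approximations are $-0.0090$ and $1.0070$. The simulated means in [1, Table 2] are $-0.0089$ and $1.0070$. Table 1 makes the comparison for $\widehat\delta_n$ in all nine populations of that paper.

**Table 1.** The upper bound (3.1) for $n=50$ and the approximation $\delta-b_\delta/n$ for $n=500$, with the simulated means of $\widehat\delta_n$ reported in [1, Tables 2–10].

| Population | $\delta$ | Bound, $n=50$ | Simulated, $n=50$ | $b_\delta$ | Approximation, $n=500$ | Simulated, $n=500$ |
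|---|---:|---:|---:|---:|---:|---:|
| Normal | 0 | −0.0069 | −0.0818 | 4.50 | −0.0090 | −0.0089 |
| Uniform | −0.5 | −0.5174 | −0.5365 | 1.57 | −0.5031 | −0.5037 |
| Beta(5, 5) | −0.1 | −0.1090 | −0.1599 | 2.67 | −0.1053 | −0.1052 |
| Beta(0.2, 0.2) | −2.5 | −2.5590 | −2.6784 | 7.86 | −2.5157 | −2.5177 |
| Beta(2, 8) | −0.1 | −0.1090 | −0.2052 | 6.37 | −0.1127 | −0.1116 |
| Exponential | 0 | −0.0069 | −0.2857 | 72.50 | −0.1450 | −0.0650 |
| Gamma(10) | 0 | −0.0069 | −0.1075 | 9.66 | −0.0193 | −0.0153 |
| Gamma(30) | 0 | −0.0069 | −0.0919 | 6.14 | −0.0123 | −0.0121 |
| Gamma(50) | 0 | −0.0069 | −0.0873 | 5.48 | −0.0110 | −0.0098 |

From Table 1, the distribution-free bound is most informative for the uniform and the U-shaped beta populations. This agrees with the proof of Corollary 4.1, where the extremal laws are nearly two-valued. The first-order approximation is close at $n=500$, except for the two most skewed gamma populations, where it overstates the bias.
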